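# Deterministic Query Complexity of Asymptotically Optimal Path Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward-forward algorithm (TOPP-RA) computes a speed profile on $n$ grid intervals by solving $O(n)$ convex subproblems in two variables. Spasojevic, Murali and Karaman proved that it converges to the time optimal profile for convex, locally Lipschitz constraints, provided the fastest and slowest feasible profiles never meet. We show that linear complexity depends on this proviso. We consider deterministic algorithms that access the constraints through such subproblems and must satisfy the standard discretized constraints exactly, on uniform grids. Every such algorithm that solves $O(n)$ subproblems fails to converge on some fixed problem where convex programming converges and the two profiles meet at only two points. Any budget $q(n)$ with $q(n)/n\to\infty$ suffices for convergence. Attaining the discretization error up to a constant factor and an additive $O(1/n)$ takes $\Theta(n\log\log n)$ subproblems.

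## I. Introduction

Once the path of a robot has been chosen, it remains to decide how fast the robot can move along it. Time optimal path parametrization asks for the fastest speed profile allowed by the actuators. A numerical method for this task should be cheap, should respect the discretized constraints, and should approach the optimum as the grid is refined.

The earliest methods integrate extremal accelerations and join the resulting arcs [3]. Later methods take the squared speed as the unknown and solve one convex program on a grid [4], [5]. Pham and Pham [2] replaced this program by two sweeps of small subproblems. They proved that the sweeps solve the discrete problem on fine grids if there are no zero-inertia points, which are positions where a constraint stops depending on the acceleration. They also bounded the loss at such points. Consolini et al. [6] obtain an exact linear-time method for a modified discretization. Wang et al. [7] converge to the discrete optimum by repeating sweeps, with zero-inertia points allowed.

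Spasojevic, Murali and Karaman [1] proved asymptotic optimality of the two sweeps for general convex constraints. They describe their result as covering every problem that convex optimization solves optimally. Their theorem assumes, however, that the fastest feasible profile is strictly above the slowest one everywhere. This fails at any position where the speed is prescribed, and convex programming can converge without it. One may therefore ask whether this algorithm, or some other algorithm of linear complexity, converges whenever convex programming does.

We give a negative answer for deterministic algorithms that read the constraints through two-variable convex subproblems, called queries. The output must satisfy the discretized constraints of [1], [2] exactly, and grids are uniform. Our contribution has two parts.

First, every algorithm with $O(n)$ queries fails to converge on some fixed problem solved by convex programming. That problem violates the hypotheses of [1] at only two positions (Theorem 5(a)). Every superlinear budget is sufficient (Theorem 4(a)).

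Second, we determine what additional queries buy. For $M=o(\log n)$ larger than an absolute constant, approximating the discretization error within a factor of order $n^{1/M}$ takes $\Theta(n\log M)$ queries. A constant factor takes $\Theta(n\log\log n)$ queries. In both statements, discretization errors below $1/n$ are counted as $1/n$ (Theorems 4(b) and 5(b)).

We know of no earlier superlinear lower bound for this task. The proof uses a resisting oracle [8]. Its rounds exploit components that have not been queried, an idea used for finite sums by Woodworth and Srebro [9]. A shrinking-interval adversary also appears in Ding's round bound for threshold queries [10, Proposition 3.2]. Hinder and Jiang [11] combine hard instances into one instance to obtain lower bounds on asymptotic rates. Here the state is a scalar, the components are composed, and the combined instance must keep the algorithm's error bounded away from zero while the discretization error vanishes.

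Section II recalls the setting of [1]. Section III gives an explicit counterexample for the backward-forward algorithm and defines the query model. Section IV proves a lower bound for a root search problem. Sections V and VI contain the upper and lower bounds.

## II. Preliminaries on Path Parametrization

A problem $P(B_u,B_l,f^+,f^-)$ on $[0,L]$ asks for a continuous squared speed $h$ minimizing $T(h)=\int_0^L h(s)^{-1/2}\,ds$ subject to

$$
B_l\le h\le B_u,\qquad f^-(s,h(s))\le D^-h(s)\le D^+h(s)\le f^+(s,h(s)).
$$

Here $D^\pm$ are the upper and lower right Dini derivatives. Let $F=\{(s,h):B_l(s)\le h\le B_u(s)\}$, and define $F^\circ$ in the same way with strict inequalities.

We call $P$ *convex* if it is feasible, $0\le B_l\le B_u$ are continuous, $f^-\le f^+$ are continuous on $F$, and $f^+$ is concave and $f^-$ convex in $h$. The pointwise supremum and infimum of the feasible functions are $\overline h$ and $\underline h$.

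Set $\Delta=L/n$ and $s_i=i\Delta$. A sequence $(h_i)_{i=0}^n$ is *admissible* if

$$
B_l(s_i)\le h_i\le B_u(s_i),\qquad f^-(s_i,h_i)\le \frac{h_{i+1}-h_i}{\Delta}\le f^+(s_i,h_i). \tag{1}
$$

Its error is $\rho(h)=\max_i|h_i-\overline h(s_i)|$, and its time $T(h)$ is that of its linear interpolant. By *convex programming* we mean minimizing $T$ subject to (1).

The backward-forward algorithm sets $h_n^{(b)}=B_u(s_n)$. It takes $h_i^{(b)}$ to be the largest $h\le B_u(s_i)$ with $h+\Delta f^-(s_i,h)\le h_{i+1}^{(b)}$. It returns

$$
\hat h_0=h_0^{(b)},\qquad \hat h_{i+1}=\min\{h_{i+1}^{(b)},\ \hat h_i+\Delta f^+(s_i,\hat h_i)\}.
$$

**Theorem 1** [1, Theorems 3 and 5]. *Let $P$ be convex. Then $\overline h$ is feasible, and hence optimal. If $f^\pm$ are locally Lipschitz on $F^\circ$ and $\overline h>\underline h$ on all of $[0,L]$, then $\hat h$ is admissible for large $n$ and $\rho(\hat h)\to0$.*

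Let $U_i$ be the largest value of $h_i$ over admissible sequences. The envelope $U$ need not itself be admissible. Define the *discretization error*

$$
\rho_n^*=\max\Big\{\min_{h\text{ admissible}}\rho(h),\ \max_i\big(U_i-\overline h(s_i)\big)\Big\},
$$

with $\rho_n^*=\infty$ if (1) has no solution. Call $P$ *consistent* if $\rho_n^*\to0$.

**Lemma 1.** *A convex problem is consistent if and only if it has admissible sequences with $\rho\to0$. If $B_l>0$, admissible sequences satisfy $\rho\to0$ if and only if $T\to T(\overline h)$. In that case, consistency is equivalent to convergence of convex programming to $\overline h$.*

*Proof.* Interpolants of admissible sequences are uniformly bounded and uniformly Lipschitz. Every family with $n\to\infty$ therefore has a uniformly convergent subsequence. Let $g$ be its limit. Summing (1) and using uniform continuity of $f^\pm$ gives, for $s\le t$,

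$$
\int_s^t f^-(r,g(r))\,dr\le g(t)-g(s)\le\int_s^t f^+(r,g(r))\,dr .
$$

Thus $g$ is feasible and $g\le\overline h$. It follows that $\limsup_n\max_i(U_i-\overline h(s_i))\le0$, which proves the first claim. If $B_l>0$, then $T$ is continuous in the uniform norm, and $T(g)>T(\overline h)$ unless $g=\overline h$. The other claims follow. ∎

## III. Problem Definition

We begin with an example in which the initial speed is prescribed. On $[0,1]$, write $y=4-h$ and set

$$
B_l=4-3s^2,\quad B_u=4,\quad f^-=-12,\quad f^+=-\max\Big\{\frac{2y}{s},\ 12s-\frac{10y}{s}\Big\}, \tag{2}
$$

with $f^+(0,4)=0$. Since $-12s\le f^+\le0$ on $F$, this function is continuous. After multiplication by $s$, the constraints are linear in $(h,h')$ with polynomial coefficients.

**Theorem 2.** *Problem (2) is convex and consistent, and $\overline h>\underline h$ except at $s=0$. Its optimal time is $\pi/6$. The backward-forward algorithm returns admissible sequences whose times converge to $\pi/(4\sqrt2)>\pi/6$.*

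*Proof.* A feasible $y$ is Lipschitz and satisfies $(s^{10}y)'\ge12s^{11}$ almost everywhere, so $y\ge s^2$. Both $y=s^2$ and $y=3s^2$ are feasible. Hence $\overline h=4-s^2$ and $\underline h=4-3s^2$. The samples of $\overline h$ are admissible because $2s_i\le s_i+s_{i+1}\le12$.

The backward pass gives $h_i^{(b)}=4$. The forward pass gives $y_0=y_1=0$ and $y_2=12\Delta^2$. The first term of the maximum in (2) is active whenever $y\ge s^2$. By induction,

$$
y_i=2s_i(s_i+\Delta)\le3s_i^2\qquad(i\ge2).
$$

The output is admissible and converges to $4-2s^2$. Integration gives the two times. ∎

In this example, two constraints lose their dependence on $h'$ at $s=0$. A gain of order $\Delta^2$ at the first step then causes a loss of order one. We now define a class of algorithms broad enough to ask whether such failures can be avoided.

The constraints at position $s$ form the compact convex set

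$$
K(s)=\{(h,u):(s,h)\in F,\ f^-(s,h)\le u\le f^+(s,h)\}.
$$

**Definition 1.** A *query* consists of a position $s\in[0,L]$, a nonempty closed convex set $Q\subseteq\mathbb R^2$, and a convex function $\varphi:\mathbb R^2\to\mathbb R$. Its answer is the point $(h,u)\in K(s)$ that lexicographically minimizes

$$
\big(\operatorname{dist}((h,u),Q),\ \varphi(h,u),\ h,\ u\big), \tag{3}
$$

together with the germs of $f^\pm(s,\cdot)$ at $h$.

One query thus minimizes any convex function over $K(s)\cap Q$ or detects that this set is empty. It also supplies values and one-sided derivatives of the constraints at the answer. Each step of the sweeps in [1], [2] takes $O(1)$ queries.

An *algorithm with budget $q$* is given $n$ and $L$, makes at most $q(n)$ adaptive queries, and outputs a sequence. It is deterministic, may query off the grid, and has unlimited memory and computation. Its error $E_n$ is the value of $\rho$ at its output if that output is admissible, and $\infty$ otherwise.

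**Lemma 2.** *Suppose a query at $s$ returns $(h,u)$. The answer is unchanged if $f^+(s,\cdot)$ is replaced by a concave function that is at least $f^-(s,\cdot)$ and agrees with the original near $h$.*

*Proof.* Suppose the new set contains a point better than $(h,u)$ in the order (3). All four entries of (3) are convex functions. Hence every point of the open segment between the two points is also better than $(h,u)$. Points of this segment near $(h,u)$ belong to the original set, a contradiction. ∎

## IV. Hardness of Root Search

This section isolates the source of the lower bound. Locating the root of a composition of $m$ maps among $M$ positions requires order $m\log M$ local queries.

Let $m$ be a positive multiple of $8$. A *chain* is a tuple $p=(p_1,\dots,p_m)$ of $C^2$ functions on $\mathbb R$, supported in $(0,M)$, with

$$
|p_k'|,\ |p_k''|\le\frac1{4m}.
$$

Put $G_k(\xi)=\xi+p_k(\xi)$ and $G=G_m\circ\dots\circ G_1$. These are increasing bijections of $[0,M]$. The *root* of the chain is the unique $r$ with $G(r)=M-r$.

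A query about chains is *local* if, on each chain $p$, it has a *contact* $(k,\xi)$ with the following property. Its answer is the same on every chain whose $k$th function agrees with $p_k$ near $\xi$.

**Theorem 3.** *There are absolute constants $c_1>0$ and $M_0\ge4$ with the following property. Let $M\ge M_0$, and let a deterministic procedure output a number $\hat\xi$ after at most $c_1m\log M$ local queries. Then there is a chain with root $r$ such that $J=[r-2,r+2]$ lies in $[0,M]$, $G$ is a translation on $J$, and $\hat\xi\notin J$.*

*Proof.* Fix a $C^2$ function $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Choose $\alpha\in(0,\frac14]$ so that $8\alpha|\chi'|$ and $8\alpha|\chi''|$ are at most $\frac14$.

The adversary maintains a chain, a number $\ell\ge2$, and points $r_0,\dots,r_m$ with

$$
r_k=G_k(r_{k-1}),\qquad r_0+r_m=M.
$$

It also maintains that $p_k$ is constant on the *window* $J_k=[r_{k-1}-\ell,r_{k-1}+\ell]\subseteq[0,M]$. Initially $p=0$ and $r_k=\ell=M/2$.

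Each query is answered using the current chain, and its contact $(k,\xi)$ is recorded. The query is *live* while $\xi\in J_k$. Every round begins with at most $3m/8$ live queries.

In a round, the adversary answers the next $m/8$ queries. At least $m/2$ indices then carry no live query. Let $S_1$ consist of the first $m/4$ such indices, and $S_2$ of the next $m/4$. There are four possible *moves*, indexed by $S\in\{S_1,S_2\}$ and $\tau=\pm1$. A move makes the simultaneous replacements

$$
\begin{aligned}
p_k(\xi)&\leftarrow p_k(\xi)+\tau\frac{8\alpha\ell}{m}\,\chi\Big(\frac{\xi-r_{k-1}}{\ell}\Big) &&(k\in S),\\
r_k&\leftarrow r_k+\tau\alpha\ell\Big(\frac8m\,|S\cap[1,k]|-1\Big) &&(0\le k\le m),\\
\ell&\leftarrow\alpha\ell/2 .
\end{aligned}
$$

The result is a chain, because each $p_k$ is modified only where its derivatives were zero. Earlier answers remain correct, because no modified window contains a recorded contact for its index. Each $r_k$ moves by at most $\alpha\ell$, so each new window lies in the central half of the old one. The added term is constant there. All the maintained relations therefore hold after the move.

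Consider a live query with index $k$. If $k\le\max S_1$, the two moves using $S_2$ shift $r_{k-1}$ by $\alpha\ell$ in opposite directions. If $k>\max S_1$, the two moves using $S_1$ do so. In either case the two resulting windows are disjoint, so the query survives at most three of the four moves. Some move thus leaves at most $\frac34\cdot\frac m2=3m/8$ live queries. The adversary makes that move.

After the procedure outputs $\hat\xi$, the adversary makes one more move. The two signs give disjoint windows $J_1$, and it chooses one that excludes $\hat\xi$. The root is $r_0$, and $G$ is a translation on $J_1$.

This strategy permits $R$ rounds whenever $(M/2)(\alpha/2)^{R+1}\ge2$. For large $M$, we may take $R$ to be a positive constant times $\log M$. ∎

## V. Algorithm

The upper bound combines the interval sweeps of [2] with bisection.

Suppose each $h_i$ is restricted to a closed interval $X_i$. The values at $s_i$ that admit a continuation to $s_n$ under these restrictions form a compact interval $R_i$, possibly empty. Its endpoints take two queries, with $\varphi=\pm h$ and

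$$
Q=\{(h,u):h\in X_i,\ h+\Delta u\in R_{i+1}\}.
$$

Thus $O(n)$ queries decide whether a restricted admissible sequence exists, and a forward pass through the $R_i$ produces one. The intervals reachable from $s_0$ are computed in the same way. Without restrictions, $U_i$ is the upper endpoint of the intersection of the forward and backward intervals at $s_i$.

**Algorithm 1.** The input includes thresholds $0\le\delta_0<\dots<\delta_M=1$ and $\delta_{M+1}=\infty$, with $M\ge2$.

1. Compute $U$. Stop if no admissible sequence exists.
2. By bisection, find the least $j$ for which some admissible sequence satisfies $h_i\ge U_i-\delta_j$ for all $i$.
3. Return such a sequence.

**Theorem 4.** *Algorithm 1 makes $O(n\log M)$ queries. On every convex problem with $\rho_n^*\le\frac12$:*

*a) the thresholds $\delta_j=j/M$ give $E_n\le3\rho_n^*+1/M$;*

*b) the thresholds $\delta_j=n^{j/M-1}$ give $E_n\le3n^{1/M}\rho_n^*+1/n$.*

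*Consequently, any budget with $q(n)/n\to\infty$ suffices for $E_n\to0$ on all consistent convex problems. A budget of $O(n\log\log n)$ suffices for $E_n=O(\rho_n^*+1/n)$ on these problems.*

*Proof.* Let $\delta$ be the least threshold that is at least $2\rho_n^*$. An admissible sequence of least error satisfies $h_i\ge\overline h(s_i)-\rho_n^*\ge U_i-2\rho_n^*$, so it passes the test for $\delta$. The output therefore lies between $U_i-\delta$ and $U_i$. Since $|U_i-\overline h(s_i)|\le\rho_n^*$, we obtain $E_n\le\rho_n^*+\delta$.

In (a), $\delta\le2\rho_n^*+1/M$. In (b), $\delta\le\max\{1/n,\,2n^{1/M}\rho_n^*\}$. For the consequences, let $M\to\infty$ sufficiently slowly in (a), and take $M=\lceil\log n\rceil$ in (b). ∎

## VI. Limits of Asymptotic Optimality

We now show that Theorem 4 is sharp on problems that very nearly satisfy Theorem 1.

**Definition 2.** A *two-pinch problem* is a consistent convex problem on $[0,3]$ such that $1\le B_l\le B_u\le5$, the functions $f^\pm$ are locally Lipschitz on $F^\circ$, and $\overline h(s)>\underline h(s)$ for every $s\notin\{1,2\}$.

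By Lemma 1, convex programming converges on every two-pinch problem.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold for every deterministic algorithm with budget $q$.*

*a) If $q(n)=O(n)$, there is a two-pinch problem on which $\limsup_n E_n>0$.*

*b) Suppose $q(n)\le c\,n\log M(n)$ for large $n$, where $M(n)\ge M_0$ are integers and $M(n)=o(\log n)$. Then there is a two-pinch problem on which, for infinitely many $n$,*

$$
E_n\ge\tfrac13\,n^{1/M(n)}\big(\rho_n^*+1/n\big).
$$

In (a), either infinitely many outputs are inadmissible or, by Lemma 1, their traversal times fail to converge to the optimum. Taking $M(n)$ of order $\sqrt{\log n}$ in (b) shows that $\frac c3n\log\log n$ queries cannot guarantee $E_n=O(\rho_n^*+1/n)$, even with a constant depending on the problem.

The proof occupies the rest of the section. We build a problem in which giving up speed on $[0,1]$ permits more speed on $[2,3]$. The exchange between the two is governed by a chain hidden in $[1,2]$. Keeping both losses small requires finding its root.

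### A. Encoding a chain by convex maps

Let $M\ge M_0$ be an integer. A *ladder* is a sequence $0=\epsilon_0<\epsilon_1<\dots<\epsilon_M=1$ with $\epsilon_{j+1}\ge10\epsilon_j$. Fix a ladder and a chain. For $0\le k\le m$, put

$$
\lambda_k=1+k/m,\qquad \Gamma_k(\xi)=\lambda_k^{-1}e^{\lambda_k(\xi-M)}.
$$

Define $H_k(\Gamma_{k-1}(\xi))=\Gamma_k(G_k(\xi))$ for $\xi\in[0,M]$. Extend $H_k$ to $[0,\infty)$ by a segment to the origin on the left and with slope $1$ on the right. We have

$$
\frac{d}{d\xi}\log H_k'(\Gamma_{k-1}(\xi))
=\frac1m+\lambda_kp_k'+\frac{p_k''}{1+p_k'}
\ge\frac1m-\frac1{2m}-\frac1{3m}>0 .
$$

The slope of $H_k$ is $1$ at $\xi=M$ and $e^{-M/m}$ at $\xi=0$. The initial segment has the smaller slope $(\lambda_{k-1}/\lambda_k)e^{-M/m}$. Hence $H_k$ is convex and increasing. Moreover, $y-H_k(y)$ lies in $[0,1]$ and is constant for $y\ge1$.

Let $C:(-\infty,1]\to[0,\infty)$ interpolate linearly the values

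$$
C(\epsilon_j)=e^{-j}\quad(j<M),\qquad C(1)=0,
$$

with its first piece continued to the left. Successive drops decrease and successive intervals lengthen. Thus $C$ is convex, decreasing and $1/\epsilon_1$-Lipschitz.

Let $A:[0,\infty)\to[0,\infty)$ interpolate linearly $A(0)=0$ and $A(\Gamma_m(j))=\epsilon_j$ for $0\le j\le M$, with its last piece continued to the right. Between the nodes $\Gamma_m(j)$, successive intervals grow by a factor $e^2<9$, while successive increments grow by a factor of at least $9$. Thus $A$ is convex and nondecreasing. It vanishes near $0$, and its slopes are at most $3$.

Finally, set $\Psi=A\circ H_m\circ\dots\circ H_1\circ C$. This function is nonincreasing, $\Psi(0)=1$, and

$$
\Psi(x)=A\big(\Gamma_m(G(\xi))\big)\quad\text{whenever } C(x)=e^{\xi-M},\ \xi\in[0,M]. \tag{4}
$$

### B. Embedding the maps in a fixed problem

Start with the following base problem. Quotients $0/0$ are read as $0$.

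| Interval | $B_l$ | $B_u$ | $f^-$ | $f^+$ |
|---|---|---|---|---|
| $[0,1]$ | $4$ | $4+(1-s)^{5/4}$ | $-\dfrac{5(h-4)}{4(1-s)}$ | $0$ |
| $[1,2]$ | $4-(s-1)^4(2-s)^{5/4}$ | $4$ | $-20(s-1)$ | $\dfrac{5(4-h)}{4(2-s)}$ |
| $[2,3]$ | $4-3(s-2)^2$ | $4$ | $-20(s-1)$ | $-\dfrac{8(4-h)}{s-2}$ |

Fix the algorithm. A *construction* is obtained from the base problem by a sequence of *implants*, each of which changes $f^+$ near some points of one grid. The number of intervals of that grid is the *size* of the implant. Sizes are at least $100$ and at least double each time, so their reciprocals sum to at most $1/50$.

Every finite construction $P$ will have the following property. For some $\kappa>0$,

$$
f^+(s,4-y)=\mu(s)\,y\qquad\text{for } 1<s<2,\ (s,4-y)\in F,\ y\le\kappa, \tag{5}
$$

where $\mu(s)-\frac5{4(2-s)}$ is bounded and vanishes near $s=2$.

We describe an implant into $P$. Its size $n\equiv5\pmod6$ must be sufficiently large in terms of $P$. Its other inputs are a ladder with $\epsilon_1\ge1/n$ and a chain with $m=8\lfloor n/32\rfloor\ge n/5$ functions. Put $\Delta=3/n$, $a=(n-2)/3$ and $b=2a+1$. Then

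$$
s_a=1-\tfrac2n,\qquad s_{a+1}=1+\tfrac1n,\qquad s_b=2-\tfrac1n,\qquad s_{b+1}=2+\tfrac2n .
$$

**Scales.** Define

$$
\begin{aligned}
&\pi_0=1, && \pi_{i+1}=\Big(1-\frac{5\Delta}{4(1-s_i)}\Big)\pi_i &&(0\le i<a),\\
&\sigma_{a+1}=n^{-5}, && \sigma_{i+1}=\big(1-\Delta\mu(s_i)\big)\sigma_i &&(a<i<b),\\
& && w_i=\prod_{l=0}^{7}\frac{s_i-2+l\Delta}{1+l\Delta} &&(b<i\le n).
\end{aligned}
$$

To estimate them, note that

$$
\prod_{k=1}^{a}\Big(1-\frac5{4(k+1/3)}\Big)\ge\frac1{16}\prod_{k=2}^a\frac{k-1}{k+1}=\frac1{8a(a+1)}\ge n^{-2}. \tag{6}
$$

The factors defining $\pi_a$ have $k+2/3$ in place of $k+1/3$, so they are larger. With $t_i=1-s_i$, Bernoulli's inequality gives $\pi_i\le t_i^{5/4}$. By convexity, $t_i^{5/4}-\pi_i$ increases at each step by at most $\frac54\Delta(t_i^{1/4}-t_{i+1}^{1/4})$. Hence

$$
\pi_a\ge n^{-2},\qquad 0\le(1-s_i)^{5/4}-\pi_i\le4/n. \tag{7}
$$

Each factor of $w_i$ is at most $1$, and $s_i-2\ge2\Delta/3$ for $i>b$. Consequently,

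$$
w_{i+1}=\Big(1+\frac{8\Delta}{s_i-2}\Big)w_i,\qquad w_n=1,\qquad w_i\le3(s_i-2)^2,\qquad w_{b+1}\le(23/n)^8. \tag{8}
$$

For the base problem, (6) and Bernoulli's inequality place $n^5\sigma_i$ between $n^{-2}$ and $2(2-s_i)^{5/4}$. For $P$, each factor of $\sigma_i$ differs from its base value by a ratio $1+O_P(1/n)$. The same bounds therefore hold up to a constant depending on $P$. For large $n$,

$$
0<\sigma_i\le\min\{\kappa,\ n^{-4}(2-s_i)^{5/4}\},\qquad \sigma_b\ge w_{b+1}. \tag{9}
$$

In particular, $\sigma_i\le4-B_l(s_i)$.

**Locations.** Let $\beta_i(s)=\max\{0,1-n^2|s-s_i|\}$. Call a position *protected* if it lies in the support of an earlier implant, lies on the grid of an earlier implant, or is queried when the algorithm runs on $P$ with such a grid.

The protected set consists of finitely many points and finitely many closed intervals. These intervals have total length at most $1/50$ and avoid $1$ and $2$. For large $n$, the supports of $\beta_a$ and $\beta_b$ are therefore unprotected. So are the supports of all but $n/150+O_P(1)$ of the $\beta_i$ with $a<i<b$. Let $i_1<\dots<i_m$ be the first $m$ of these unprotected indices. Neither the scales nor the locations depend on the chain.

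**The modification.** Add $\sum_i\beta_i(s)\phi_i(h)$ to $f^+$, where $i$ ranges over $a,i_1,\dots,i_m,b$ and

$$
\begin{aligned}
\Delta\,\phi_a(4+z)&=-z-\sigma_{a+1}\,C(1-z/\pi_a),\\
\Delta\,\phi_i(4-y)&=\sigma_{i+1}\big(y/\sigma_i-H_k(y/\sigma_i)\big) &&(i=i_k),\\
\Delta\,\phi_b(4-y)&=-\tfrac{11}4y-w_{b+1}\,A(y/\sigma_b).
\end{aligned}
$$

These functions are concave and Lipschitz, and they vanish at $h=4$. Those with $i>a$ are linear in $y$ near $y=0$, so property (5) is preserved. By (7), (9) and Section VI-A,

$$
-\frac{n+1}3z\le\phi_a(4+z)\le0,\qquad 0\le\phi_{i_k}\le n^{-3},\qquad -2ny\le\phi_b(4-y)\le0. \tag{10}
$$

Also, $\phi_{i_k}(4-y)$ is constant for $y\ge n^{-4}$.

**Lemma 3.** *Every finite or infinite construction has $\overline h=B_u$ and satisfies Definition 2, except possibly for consistency. Moreover, $\rho_{n'}^*=0$ whenever $n'$ is not the size of an implant.*

*Proof.* On the support of $\beta_a$ we have $z\le(3/n)^{5/4}$, and on that of $\beta_b$ we have $y\le(2/n)^{5/4}$. By (10), an implant changes $f^+$ by $O(n^{-1/4})$. The supports are disjoint, so the modifications converge uniformly. Thus $f^+$ is continuous and is concave in $h$.

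A small neighborhood of a point of $F^\circ$ meets only finitely many terms $\beta_a\phi_a$ and $\beta_b\phi_b$. For all but finitely many implants, the remaining terms are independent of $h$ there, and their sum is $1/n$-Lipschitz in $s$. This proves local Lipschitz continuity.

On the support of $\beta_a$ we have $1-s\le3/(n+1)$, so $f^+\ge-z/(1-s)\ge f^-$. On the support of $\beta_b$ we have $f^+\ge-1\ge f^-$ for large $n$. Elsewhere, $f^+\ge f^-$ is inherited from the base problem. The function $B_u$ satisfies $B_u'=f^-(s,B_u)$ on $[0,1]$ and $B_u'=f^+(s,B_u)=0$ on $[1,3]$. Hence it is feasible and equals $\overline h$.

Next we exhibit a feasible function below $\overline h$ except at $1$ and $2$. Let $\nu$ be the sum of $2n\beta_b$ over all implants. Then $\int\nu\le1/25$ and $\nu(s)\le4/(2-s)$ on $[1,2)$. Set $h=4-y$, where $y=0$ on $[0,1]$, $y=(s-2)^8$ on $[2,3]$, and

$$
y(s)=\tfrac12(s-1)^4(2-s)^{5/4}\exp\Big(\int_1^s\nu\Big)\qquad\text{on }[1,2].
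$$

This function lies between $B_l$ and $B_u$. The derivative constraints are immediate on the outer intervals. On $(1,2)$, differentiation and (10) give

$$
-8(s-1)\le h'\le\Big(\frac5{4(2-s)}-\nu\Big)y\le f^+(s,h).
$$

So $h$ is feasible.

Finally, consider the samples of $B_u$ on a grid whose size $n'$ is not that of an implant. Steps starting at $s\ge1$ satisfy (1). For a step starting at $s<1$, put $z=(1-s)^{5/4}$. Convexity of $B_u$ shows that its slope is at least $B_u'(s)=f^-(s,B_u(s))$ and at most

$$
-\frac{z}{\max\{1-s,\ 3/n'\}}. \tag{11}
$$

This suffices unless $s$ lies in the support of $\beta_a$ for an implant of some size $n$. In that case write $1-s=k/n'$ with $k$ an integer. If $n'<n$, the odd number $n$ does not divide $2n'$. Then $|k/n'-2/n|\ge1/(nn')>n^{-2}$, which is impossible. Thus $n'>n$, and (11) is at most $-(n+1)z/3\le f^+(s,B_u(s))$. The samples are admissible, so $\rho_{n'}^*=0$. ∎

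### C. One hard grid

**Lemma 4.** *Consider the grid of the most recent implant.*

*a) Every admissible sequence has $\rho(h)\ge\max\{x,\Psi(x)\}$, where $x=1-(h_a-4)/\pi_a\le1$.*

*b) For every $x\in[0,1]$, some admissible sequence has $\rho(h)\le\max\{x+4/n,\ \Psi(x)\}$.*

*Proof.* Write $z_i=h_i-4$ for $i\le a$ and $y_i=4-h_i$ for $i>a$. Use the lower slope constraint in (1) for $i<a$ and the upper one for $i\ge a$. They give

$$
\begin{aligned}
z_{i+1}/\pi_{i+1}&\ge z_i/\pi_i &&(i<a),\\
y_{a+1}/\sigma_{a+1}&\ge C(1-z_a/\pi_a),\\
y_{i+1}/\sigma_{i+1}&\ge H_k(y_i/\sigma_i) &&(i=i_k),\\
y_{i+1}/\sigma_{i+1}&\ge y_i/\sigma_i &&(\text{all other }a<i<b),\\
y_{b+1}/w_{b+1}&\ge A(y_b/\sigma_b),\\
y_{i+1}/w_{i+1}&\ge y_i/w_i &&(b<i<n).
\end{aligned} \tag{12}
$$

The fourth line uses $f^+(s_i,4-y)\le\mu(s_i)y$, which follows from (5) and concavity. It is equivalent to the upper constraint when $y_i\le\kappa$. The fifth line uses $\Delta\mu(s_b)=15/4$.

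Composing these inequalities gives $z_0\le1-x$ and $y_n\ge\Psi(x)$. Since $\overline h(0)=5$ and $\overline h(3)=4$, this proves (a).

For (b), set $z_0=1-x$ and impose equality throughout (12). For $a<i\le b$ we get $0\le y_i\le\sigma_i$, since $C(x)\le1$ and $H_k(y)\le y$. For $i>b$ we get $y_i=\Psi(x)w_i$, where $\Psi(x)\le1$. Estimates (7)–(9) give both $B_l(s_i)\le h_i\le B_u(s_i)$ and the claimed error. Every step meets one slope constraint with equality, and it meets the other because $f^-\le f^+$. ∎

Define the *gap* and the *error* of an implant of size $n$ to be $\rho_n^*$ and $E_n$ immediately after it is made. Later implants avoid protected positions and leave $\overline h$ unchanged. They therefore change neither number, even in an infinite construction. By Lemma 3, **an infinite construction whose gaps tend to zero is a two-pinch problem.**

Set $c=c_1/5$.

**Lemma 5.** *Let $P$ be a finite construction, and let $n\equiv5\pmod6$ be sufficiently large in terms of $P$. Fix a ladder with $\epsilon_1\ge1/n$, and suppose $q(n)\le c\,n\log M$. Then there are an implant of size $n$ and an index $2\le j\le M-2$ such that the implant has gap at most $2\epsilon_j$ and error at least $\epsilon_{j+1}$.*

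*Proof.* Regard the algorithm, run on the implanted problem, as a procedure that queries the chain. An answer can depend on the chain only if its position lies in the support of some $\beta_{i_k}$ and its returned point satisfies

$$
4-h=\sigma_{i_k}\Gamma_{k-1}(\xi)\quad\text{for some }\xi\in[0,M].
$$

By Lemma 2, $(k,\xi)$ is then a contact. All other queries may be assigned the contact $(1,-1)$. Thus all queries are local.

From the output $\hat h$, compute $\hat x=1-(\hat h_a-4)/\pi_a$. Put $\hat\xi=M+\log C(\hat x)$ if $0\le\hat x\le\epsilon_{M-1}$, and $\hat\xi=0$ otherwise. Choose the chain given by Theorem 3. Let $r$ be its root, and put $v=M-r=G(r)$ and $j=\lceil v\rceil$. Then $2\le j\le M-2$ and $v+2>j+1$.

Since $M-j\le r$, we have $G(M-j)\le v\le j$. Equation (4) gives $\Psi(\epsilon_j)\le\epsilon_j$. As $\epsilon_j\ge10/n$, Lemma 4(b) bounds the gap by $2\epsilon_j$.

If $\hat h$ is inadmissible, the error is infinite. Otherwise, by Lemma 4(a), it suffices to show that $\max\{\hat x,\Psi(\hat x)\}\ge\epsilon_{j+1}$. This is clear if $\hat x>\epsilon_{M-1}$. If $\hat x<0$, then $\Psi(\hat x)\ge1$. In the remaining case, Theorem 3 leaves two possibilities.

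- If $\hat\xi<r-2$, then $C(\hat x)<e^{-v-2}<C(\epsilon_{j+1})$. Hence $\hat x>\epsilon_{j+1}$.
- If $\hat\xi>r+2$, then $G(\hat\xi)\ge G(r+2)=v+2>j+1$. Hence $\Psi(\hat x)\ge\epsilon_{j+1}$ by (4). ∎

### D. Proof of Theorem 5

We prove (b) first. Apply Lemma 5 repeatedly, with $M=M(n)$ and $\epsilon_j=n^{j/M-1}$ for $j\ge1$. This is a ladder for large $n$, because $n^{1/M}\to\infty$. The gaps are at most $2n^{-2/M}$ and tend to zero, so the resulting construction is a two-pinch problem. At every implant size,

$$
E_n\ge n^{1/M}\epsilon_j\ge\tfrac13n^{1/M}(\rho_n^*+1/n).
$$

For (a), suppose that $q(n)=O(n)$ and that $E_n\to0$ on every two-pinch problem. The speed of convergence may depend on the problem, so we must first extract a uniform statement.

An *$\eta$-extension* of a finite construction adds finitely many implants, possibly none, each with gap at most $\eta$. Call $(P,\eta)$ *$\delta$-safe* if every implant added in every $\eta$-extension of $P$ has error less than $\delta$.

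*Claim. For every finite construction $P$ and all $\eta,\delta>0$, there are an $\eta$-extension $P'$ of $P$ and $\eta'\in(0,\eta]$ such that $(P',\eta')$ is $\delta$-safe.*

Suppose not, and put $P^0=P$. For $k=1,2,\dots$, the pair $(P^{k-1},\eta/k)$ is not $\delta$-safe. It therefore has an $\eta/k$-extension $P^k$ that adds an implant with error at least $\delta$. Each $P^k$ is still an $\eta$-extension of $P$, so the process continues indefinitely. The resulting construction has gaps tending to zero and infinitely many errors of at least $\delta$. This contradicts our assumption and proves the claim.

Fix an integer $M\ge M_0$ such that $q(n)\le c\,n\log M$ for large $n$. We build a ladder from the top. Let $P_M$ be the base problem and $\eta_M=\epsilon_M=1$. For $j=M-1,\dots,1$, apply the claim to $P_{j+1}$, $\eta_{j+1}$ and $\delta=\epsilon_{j+1}$. This gives an $\epsilon_{j+1}$-safe pair $(P_j,\eta_j)$. Set

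$$
\epsilon_j=\min\{\eta_j/2,\ \epsilon_{j+1}/10\},
$$

and finally set $\epsilon_0=0$.

Since $\eta_1\le\dots\le\eta_M$, the construction $P_1$ is an $\eta_j$-extension of $P_j$ for every $j$. Apply Lemma 5 to $P_1$ with this ladder and a large $n$. For some $j$, it yields an implant with gap at most $2\epsilon_j\le\eta_j$ and error at least $\epsilon_{j+1}$. This contradicts the safety of $(P_j,\eta_j)$. ∎

## VII. Conclusion

Strict separation of the fastest and slowest profiles is essential to the linear complexity guarantee of [1]. One exceptional position can defeat the backward-forward algorithm. Two suffice to defeat any deterministic algorithm with linearly many queries and admissible output. On consistent convex problems, every superlinear budget restores convergence, and an error of $O(\rho_n^*+1/n)$ costs $\Theta(n\log\log n)$ queries.

Admissibility is needed for the lower bound: the envelope $U$ takes $O(n)$ queries and has error at most $\rho_n^*$. The bound concerns the discretization (1) and general convex constraints accessed by queries. It does not address other discretizations, or constraints supplied as a bounded list of linear inequalities at each position. We leave open whether a randomized algorithm can converge on all consistent convex problems with $O(n)$ queries.
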